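# Why Errors Do Not Accumulate in Self-Training: A Gaussian Coupling of the Whole Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ridge and ridgeless regression that is refitted repeatedly to its own predictions on fresh Gaussian covariates. Wu, Yang and Sun (2026) showed that the risk at a given round is within $\epsilon$ of a deterministic recursion, except with probability $Cp\,e^{-p\epsilon^4/C}$, for well-conditioned covariances and proportional sample sizes. We prove a pathwise result that needs neither condition. The entire infinite trajectory can be coupled to an explicit chain with conditionally Gaussian steps, with error of order $N^{-1/2}$, where $N$ is an effective sample size. The constants are absolute, and the covariances may change arbitrarily between rounds. Under the original assumptions we obtain the optimal tail $Ce^{-p\epsilon^2/C}$, simultaneously over all rounds and all penalty schedules. As an application, self-training beats optimally tuned ridge by an unbounded factor when the covariance has a growing spike.

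## 1 Introduction

In self-training, a model labels new inputs and is then replaced by a student fitted to those labels. A few rounds can remove label noise, while many rounds erase the signal. Wu, Yang and Sun (2026) quantified both effects for linear regression in dimension $p$. They defined a deterministic risk $\mathcal R_t^*$ for the $t$-th iterate $\hat\beta_t$, and their main result (Theorem 4.2 there) is

$$\mathbb P\Big(\sup_{\lambda_0,\dots,\lambda_t\in[0,M]}|\mathcal R(\hat\beta_t)-\mathcal R^*_t|>\epsilon\Big)\le Cp\,e^{-p\epsilon^4/C}.\tag{1}$$

They prove the same bound for the effective noise. This gives accuracy $(\log p/p)^{1/4}$, one round at a time, under bounded condition numbers and aspect ratios. The proof applies a one-step approximation at each round and does not track how the errors add up. Since the best stopping time can grow with the problem, we ask:

> *For how many rounds, and how accurately, can self-training be predicted?*

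The approximation remains valid for arbitrarily many rounds. A round injects randomness only in proportion to the squared norm it removes from the current estimate, and the total that can be removed is finite. We bound each one-step error by the same quantity, so the errors are summable without any spectral gap.

We make four contributions.

(i) We couple the whole trajectory to a sequence-model chain at rate $N^{-1/2}$. The covariances are arbitrary and need not commute, and the constants do not depend on the horizon. Risk bounds follow (Theorem 4.2).

(ii) Under the assumptions of (1), we replace its right side by $Ce^{-p\epsilon^2/C}$ and move a supremum over all $t\ge0$ inside the probability (Theorem 4.3).

(iii) We show that these rates are optimal. We also show that for arbitrary covariance sequences the risk need not concentrate at all times simultaneously (Proposition 4.4).

(iv) For growing spikes, we prove the comparison with tuned ridge that Wu, Yang and Sun left open (Corollary 3.1).

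### Related Work

**One and two fits.** Hastie et al. (2022) derived risk formulas for ridge and ridgeless regression. Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) gave dimension-free versions, which allow non-Gaussian data. Han and Xu (2023) compared the estimator with a Gaussian sequence model, and the exponent $\epsilon^4$ in (1) comes from their theorem. Ildiz et al. (2025) applied it to one teacher and one student. Wu, Chen, Misiakiewicz and Mondelli (2026) treat two stages of random-feature regression non-asymptotically. Dang, Patil and Rinaldo (2026) treat two stages with commuting covariances asymptotically.

**Many rounds.** Dohmatob, Feng and Kempe (2024) compute test errors under recursive training. Lecoiu, Mukherjee and Sur (2026) study repeated distillation on a single reused design. Chandrasekher, Pananjady and Thrampoulidis (2023) obtain trajectory predictions for other algorithms that use fresh batches. Our coupling is closest in form to that of Reeves (2025). His concerns first-order methods with one reused Gaussian matrix, and its bound grows exponentially in the number of steps.

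## 2 Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|U\|_{L^k}=(\mathbb E\|U\|^k)^{1/k}$. The constants $c,C>0$ may change between lines and are absolute unless stated otherwise.

### 2.1 The model and the risk

The labeled data are $Y_0=X_0\beta+E_0$, with $\beta\in\mathbb R^p$. For a test covariance $\Sigma\succeq0$, the risk is $\mathcal R(b)=\|\Sigma^{1/2}(b-\beta)\|^2$.

### 2.2 The self-training algorithm

Given designs $X_t\in\mathbb R^{n_t\times p}$ and penalties $\lambda_t\ge0$, set

$$\hat\beta_0=(X_0^\top X_0+n_0\lambda_0I)^+X_0^\top Y_0,\qquad \hat\beta_t=P_t\hat\beta_{t-1}\quad(t\ge1),$$

where $P_t=(X_t^\top X_t+n_t\lambda_tI)^+X_t^\top X_t$. Note that $0\preceq P_t\preceq I$. We put $\hat\beta_{-1}=\beta$.

### 2.3 Assumptions

**Assumption 2.1 (Fresh Gaussian data).** The arrays $E_0,X_0,X_1,\dots$ are independent. The rows of $X_t$ are i.i.d. $\mathcal N(0,\Sigma_t)$ with $\Sigma_t\succ0$, and $E_0\sim\mathcal N(0,\sigma^2I)$ with $\sigma\ge0$. If $\lambda_t=0$, then $p>n_t$.

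This assumption is in force throughout.

## 3 Warm-up: A Growing Spike

The following example needs both a growing condition number and a growing number of rounds.

**Corollary 3.1 (Self-training versus tuned ridge).** Let $\Sigma_t=\Sigma=I+(s-1)u_1u_1^\top$ and $\beta=ru_1$, with $\|u_1\|=1$. Let $n_t=n$, and fix $r,\sigma>0$ and $p/n=\rho>1$. Suppose $n\to\infty$ and $s\to\infty$ with $s\le n$.

1. Ridgeless self-training stopped at $t=\lceil\log_\rho s\rceil$ satisfies
$$\mathcal R(\hat\beta_t)=(1+o_{\mathbb P}(1))\,r^2(\rho-1)^2\,\frac{(\log_\rho s)^2}{s}.$$
2. Ridge regression on $(X_0,Y_0)$ with any deterministic sequence of penalties has risk at least $(2-o_{\mathbb P}(1))\,r\sigma\sqrt{\rho/s}$. Some sequence attains this value.

**The size of the gain.** The ratio of the two risks has order $\sqrt s/\log^2s$. Self-training removes noise geometrically in $t$, while its bias grows only quadratically. Ridge must trade one power of its penalty against another.

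## 4 Main Results

### 4.1 Deterministic equivalents and the sequence chain

**Definition 4.1 (Effective parameters).** Let $\tau_t>0$ be the unique solution of

$$n_t=\operatorname{tr}Q_t+n_t\lambda_t/\tau_t,\qquad Q_t=\Sigma_t(\Sigma_t+\tau_tI)^{-1}.$$

Set

$$W_t=Q_t(I-Q_t),\qquad N_t=n_t-\operatorname{tr}Q_t^2=\operatorname{tr}W_t+\frac{n_t\lambda_t}{\tau_t},$$

$$d_t(b)=\Big(\frac{\sigma^2}{\tau_0}\mathbf 1_{t=0}+b^\top W_tb\Big)^{1/2}.$$

The *sequence chain* starts at $\tilde\beta_{-1}=\beta$ and follows

$$\tilde\beta_t=Q_t\tilde\beta_{t-1}+\frac{d_t(\tilde\beta_{t-1})}{\sqrt{N_t}}\,W_t^{1/2}g_t,\qquad g_t\ \text{i.i.d. }\mathcal N(0,I_p).\tag{2}$$

The effective noise, its deterministic equivalent, and the deterministic risk are

$$\gamma_t^2=\frac{p\tau_t}{N_t}d_t(\hat\beta_{t-1})^2,\qquad D_t^2=\frac{p\tau_t}{N_t}\mathbb E\,d_t(\tilde\beta_{t-1})^2,\qquad \mathcal R_t^*=\mathbb E\,\mathcal R(\tilde\beta_t).$$

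Write $Q_{t:h}=Q_t\cdots Q_h$, with empty products equal to $I$, and $m_t=Q_{t:0}\beta$. The noise terms in (2) are centered and uncorrelated, so

$$\mathcal R_t^*=\underbrace{\mathcal R(m_t)}_{\mathcal B_t^*}+\sum_{h=0}^t\frac{D_h^2}{p\tau_h}\operatorname{tr}\big(Q_{t:h+1}^\top\Sigma Q_{t:h+1}W_h\big).$$

These are the quantities of Wu, Yang and Sun. Their displayed fixed-point equations correspond to $p\lambda_t$ in place of $n_t\lambda_t$. We use the normalization that matches the algorithm, and the two agree at $\lambda_t=0$.

**Theorem 4.2 (Coupling of the whole trajectory).** Let $K\in\{0,1,\dots,\infty\}$, and set

$$N=\inf_{t\le K}N_t,\qquad \mathcal E^2=\sum_{t\le K}d_t(m_{t-1})^2.$$

Then $\mathcal E^2\le\sigma^2/\tau_0+\|\beta\|^2/2$. There is a coupling of $(\hat\beta_t)$ and $(\tilde\beta_t)$ such that, for every integer $1\le k\le cN$, each statement below holds with probability at least $1-Ce^{-k}$.

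**(a)** The trajectories satisfy
$$\sup_{t\le K}\|\hat\beta_t-\tilde\beta_t\|\le C\mathcal E\sqrt{k/N}.$$

**(b)** At any given round $t\le K$,
$$\Big|\sqrt{\mathcal R(\hat\beta_t)}-\sqrt{\mathcal R_t^*}\Big|\le C\|\Sigma\|^{1/2}\mathcal E\sqrt{\frac kN},\qquad |\gamma_t-D_t|\le C\sqrt{\frac{p\tau_t}{N_t}}\;\mathcal E\sqrt{\frac kN}.$$

**(c)** Suppose $K<\infty$ and $\Sigma_t=\Sigma$ for all $t$. With $\Lambda=\max_{t\le K}\tau_tn_t/(\tau_0N_t)$,
$$\|\Sigma^{1/2}(\hat\beta_K-\tilde\beta_K)\|+\Big|\sqrt{\mathcal R(\hat\beta_K)}-\sqrt{\mathcal R_K^*}\Big|\le C\sqrt{\Lambda(\sigma^2+\mathcal B_K^*)\frac kN}.$$

**Reading the bounds.** Part (a) controls every functional of the path that is Lipschitz for the supremum norm. Under the assumptions of (1), we have $N\asymp p$ and $\mathcal E=O(1)$.

Part (c) is the useful form for spiked or decaying spectra. For constant $(n_t,\lambda_t)$ we have $\Lambda=n/N$, and this is often bounded. Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\Sigma$, and suppose $p\ge2n$. Then $\operatorname{tr}Q_t\le n$ forces $\tau_t\ge s_{2n}$. Dropping the indices below $n/2$ from $\operatorname{tr}W_t$ gives

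$$n/N\le2\big(1+s_{\lceil n/2\rceil}/s_{2n}\big),$$

which is bounded for every power law $s_j=j^{-a}$.

### 4.2 Uniformity over rounds and penalties

**Theorem 4.3 (Optimal uniform concentration).** Suppose that for all $t$,

$$1+1/M\le p/n_t\le M,\qquad \|\Sigma_t\|,\ \|\Sigma_t^{-1}\|,\ \|\Sigma\|,\ \sigma^2,\ \|\beta\|\le M.$$

There is $C=C(M)$ such that, for all $\epsilon\in(0,1]$,

$$\mathbb P\Big(\sup_{t\ge0}\ \sup_{\lambda_0,\dots,\lambda_t\in[0,M]}\big\{|\mathcal R(\hat\beta_t)-\mathcal R_t^*|+|\gamma_t^2-D_t^2|\big\}>\epsilon\Big)\le Ce^{-p\epsilon^2/C}.$$

This implies (1). It also shows that the prediction is accurate to $O_{\mathbb P}(p^{-1/2})$ when the stopping time and all the penalties are chosen after seeing the data.

**Proposition 4.4 (Lower bounds).** Let $\Sigma=\Sigma_0=I$, $\|\beta\|=1$, $\sigma=0$ and $\lambda_t=0$.

1. If $p=2n_0$, then for $0<\epsilon\le1/4$,
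$$\mathbb P\big(|\mathcal R(\hat\beta_0)-\mathcal R_0^*|>\epsilon\big)\ge ce^{-Cp\epsilon^2}.$$
Moreover, every coupling has $\|\hat\beta_0-\tilde\beta_0\|\ge c/\sqrt p$ with probability at least $1/2$.
2. Let $p=3m$ and $n_t=2m$, with $m$ large. There is a finite sequence of covariances with all $N_t\ge m/3$ for which $\max_t|\mathcal R(\hat\beta_t)-\mathcal R_t^*|\ge1/4$ with probability at least $1/2$.

The second part explains why Theorem 4.2 has a supremum over time in (a) but not in (b). A union bound does extend (b) to all $t\le K$, with $k+\log(K+1)$ in place of $k$, as long as this is at most $cN$.

## 5 Conclusions and Discussion

With fresh Gaussian data, the chain (2) describes self-training for arbitrarily many rounds, at the rate that is optimal for a single fit. Our proof uses Gaussianity and the independence of the rounds in an essential way. We prove uniformity over penalties only in the well-conditioned regime, and we do not claim that the factor $\Lambda$ is optimal. Non-Gaussian designs and reused covariates are natural next cases.

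## A Proof of Corollary 3.1

**Self-training.** Let $q=1/(1+\tau)$. The fixed-point equation gives $q=1/\rho+O(1/n)$, so $\tau\to\rho-1$ and $N\asymp n$. Hence

$$\mathcal B_t^*=r^2s\Big(1-\Big(\frac s{s+\tau}\Big)^{t+1}\Big)^2=(1+o(1))\frac{r^2(\rho-1)^2t^2}s.$$

Write $\tilde d_h=d_h(\tilde\beta_{h-1})$. Since $\operatorname{tr}W\le N$ and $Q^2+W\preceq I$, we have $\mathbb E\|\tilde\beta_h\|^2\le r^2+\sigma^2/\tau$ for all $h$. Also $u_1^\top Wu_1\le\tau/s$.

Let $b_h$ be the expected squared norm of the part of $\tilde\beta_h$ orthogonal to $u_1$. For $h\ge1$,

$$\mathbb E\tilde d_h^2\le q(1-q)b_{h-1}+O(1/s),\qquad b_h\le q^2b_{h-1}+\mathbb E\tilde d_h^2\le qb_{h-1}+O(1/s).$$

Thus $b_h$ and $\mathbb E\tilde d_h^2$ are $O(q^h+1/s)$. The variance of $u_1^\top\tilde\beta_t$ is at most $\frac{\tau}{sN}\sum_{h\le t}\mathbb E\tilde d_h^2=O(1/(sn))$. It follows that $\mathcal R_t^*=\mathcal B_t^*+O(1/s)$.

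Theorem 4.2(c) bounds the error in the square root of the risk by $O_{\mathbb P}(n^{-1/2})$. This is $o_{\mathbb P}(t/\sqrt s)$, which proves the first claim.

**Ridge.** Both $\tau$ and $N$ increase with $\lambda$, so $N\asymp n$ for every penalty. We have

$$\mathcal R_0^*=\mathcal B_0^*+\frac{\sigma^2+\mathcal B_0^*}{N}\operatorname{tr}Q^2\ \ge\ \frac{r^2s\tau^2}{(s+\tau)^2}+\frac{\sigma^2(p-1)}{n(1+\tau)^2}.$$

For $\tau\notin[s^{1/8},s^{1/2}]$, the right side is at least of order $s^{-1/4}$. Inside that interval it is $(1+o(1))(r^2\tau^2/s+\sigma^2\rho/\tau^2)$. Therefore $\mathcal R_0^*\ge(2-o(1))r\sigma\sqrt{\rho/s}$, with asymptotic equality at $\tau^4=\sigma^2\rho s/r^2$. Since $n\mathcal R_0^*\to\infty$, Theorem 4.2(c) gives $\mathcal R(\hat\beta_0)/\mathcal R_0^*\to1$ in probability. ∎

## B Proof of Theorem 4.2

### B.1 The distribution of a single fit

In this subsection $\Sigma\succ0$ denotes the training covariance.

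**Proposition B.1 (One-step coupling).** Let $X$ have $n$ i.i.d. $\mathcal N(0,\Sigma)$ rows, and let $\varepsilon\sim\mathcal N(0,I_n)$ be independent of $X$. Let $\mu=n\lambda\ge0$, with $p>n$ if $\mu=0$, and set

$$\hat b=X^\top(XX^\top+\mu I)^{-1}(Xb+\sigma\varepsilon).$$

Define $\tau,Q,W,N$ as in Definition 4.1, and let $d^2=\sigma^2/\tau+b^\top Wb$. There is a coupling with $g\sim\mathcal N(0,I_p)$ such that

$$\hat b=Qb+\frac d{\sqrt N}W^{1/2}(g+\xi),\qquad \|B\xi\|_{L^k}\le C\sqrt k\Big(\|B\|+\frac{\|B\|_F}{\sqrt N}\Big)\tag{3}$$

for every deterministic matrix $B$ and every $2\le k\le cN$.

*Proof.* We may assume that $N$ exceeds a large constant, since otherwise the range of $k$ is empty. If $d=0$, take $\xi=0$. Otherwise it suffices to treat $\sigma>0$: as $\sigma\downarrow0$ the laws of $(\hat b,g)$ are tight, and (3) passes to weak limits by Fatou's lemma. After rotating, and dividing $\Sigma,\mu,\sigma^2$ by $\tau$, we may take $\Sigma$ diagonal and $\tau=1$.

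Index $\mathbb R^{p+1}$ by $0,\dots,p$, and let a prime on a vector delete coordinate $0$. Write $\phi$ for the standard Gaussian density in any dimension, and $[z^n]$ for the $n$-th Taylor coefficient. Put

$$S=\operatorname{diag}(0,\Sigma),\qquad\theta=(\sigma,\Sigma^{1/2}b),\qquad \mathsf R_z=(I+zS)^{-1},\qquad\mathsf Q_z=I-\mathsf R_z,$$

$$F(z)=e^{\mu z}\det(I+zS),\qquad H_z(a,v)=(\mu z+a^\top\mathsf Q_za)\,v^\top\mathsf R_zv+(a^\top\mathsf Q_zv)^2.$$

For $\zeta\in\mathbb R^{p+1}$ and $\kappa=e^\ell$, define

$$h=\mathsf R_\kappa\theta,\qquad T=\mu\kappa+\zeta^\top\mathsf Q_\kappa\mathsf R_\kappa\zeta,\qquad Z=h^\top(\mathsf Q_\kappa-\mathsf R_\kappa)\zeta/\|h\|.$$

Let $J$ be the unique positive solution of $J=T+Z\sqrt J$, and set

$$\eta=\sqrt J/\|h\|,\qquad a=\mathsf R_\kappa\zeta+\eta h,\qquad v=\mathsf Q_\kappa\zeta-\eta h.\tag{4}$$

**Step 1: The exact law.** We claim that, in distribution,

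$$\Sigma^{1/2}\hat b=\big(\mathsf Q_\kappa(\theta+\zeta/\eta)\big)',\tag{5}$$

where $(\zeta,\ell)$ has density

$$\phi(\zeta)\,\frac{2\kappa^n\,[z^n]\{F(z)H_z(a,v)\}}{F(\kappa)\,(T+J)}.\tag{6}$$

The computation is of Kac–Rice type but needs only changes of variables. We construct $a,v,\eta,\kappa,\zeta$ from the data and then verify (4).

Write $X=G\Sigma^{1/2}$ and $u=(XX^\top+\mu I)^{-1}(Xb+\sigma\varepsilon)$, so that $\hat b=X^\top u$. Let $w=(-\sigma,\Sigma^{1/2}(\hat b-b))$. Then $\sigma\varepsilon=Gw'+\mu u$, so $(G,u)$ has density

$$\det(XX^\top+\mu I)\prod_{i=1}^n\phi(G_i)\,\sigma^{-1}\phi\big((G_i^\top w'+\mu u_i)/\sigma\big).$$

This density and $w$ are invariant under $(G,u)\mapsto(OG,Ou)$ for orthogonal $O$. We may therefore set $u=re_1$, inserting the factor $2\pi^{n/2}r^{n-1}/\Gamma(n/2)$. With $a=(\varepsilon_1,G_1)$, we get

$$w=rSa-\theta,\qquad a^\top w=-\mu r.$$

The second identity determines $a_0$ from $(a',r)$.

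For $i\ge2$, the $i$-th factor of the product is $(2\pi\|w\|^2)^{-1/2}$ times the density of $\mathcal N(0,I-w'w'^\top/\|w\|^2)$. Under this law the rows $X_i$ have covariance

$$\Omega=\Sigma-\Sigma^{1/2}w'w'^\top\Sigma^{1/2}/\|w\|^2.$$

For $x=\Sigma^{1/2}a'$, the rank-one determinant and inverse formulas give

$$e^{\mu z}\det(I+z\Omega)\big(\mu+x^\top(I+z\Omega)^{-1}x\big)=\frac{F(z)H_z(a,w)}{z\|w\|^2}.$$

By Lemma E.1, the density of $(a',r)$ is therefore

$$\frac{2\pi^{n/2}(n-1)!}{\Gamma(n/2)(2\pi)^{(n-1)/2}}\;\frac{r^{n-1}\phi(a)}{\sigma\|w\|^{n+1}}\;[z^n]\{F(z)H_z(a,w)\}.$$

Draw an independent $\chi$ with $\chi^2\sim\chi^2_{n+1}$ and $\chi>0$, and put $\eta=\chi/\|w\|$. By the duplication formula $\Gamma(\frac n2)\Gamma(\frac{n+1}2)=2^{1-n}\sqrt\pi\,(n-1)!$, the density of $(a',r,\eta)$ is

$$2\sigma^{-1}r^{n-1}\eta^n\phi(a)e^{-\eta^2\|w\|^2/2}\,[z^n]\{F(z)H_z(a,w)\}.$$

Now set $\kappa=r\eta$, $v=\eta w$ and $\zeta=a+v$. Since $a^\top v=-\mu\kappa$, we have $\phi(a)e^{-\|v\|^2/2}=\phi(\zeta)e^{-\mu\kappa}$. Also $\zeta=(I+\kappa S)a-\eta\theta$, which gives the formulas for $a$ and $v$ in (4). Thus $(\zeta',\kappa,\eta)$ has density

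$$\frac{2\kappa^{n-1}\phi(\zeta)}{\sigma\eta^2F(\kappa)}\,[z^n]\{F(z)H_z(a,v)\}.$$

With $J=\eta^2\|h\|^2$, the identity $a^\top v=-\mu\kappa$ reads $J=T+Z\sqrt J$. Equivalently,

$$\sigma\zeta_0=T/\eta-\eta\|h\|^2+h'^\top\big((\mathsf Q_\kappa-\mathsf R_\kappa)\zeta\big)'.$$

The right side does not involve $\zeta_0$, and $T>0$ almost surely. So $\eta\mapsto\zeta_0$ is a bijection from $(0,\infty)$ onto $\mathbb R$, with derivative $-(T+J)/(\sigma\eta^2)$. Changing variables to $(\zeta,\ell)$ proves (6). Finally, $w=v/\eta$ gives (5).

**Step 2: Domination by a product measure.** For $z>0$, let $\mathbb E_z$ refer to independent variables $\Pi\sim\mathrm{Poisson}(\mu z)$ and $I_j\sim\mathrm{Bernoulli}((\mathsf Q_z)_{jj})$. Put $L=\Pi+\sum_jI_j$. Such Bernoulli sums also describe the sample size in the determinantal designs of Dereziński, Liang and Mahoney (2020).

Under $\mathbb E_1$, the variable $L$ has mean $n$ and variance $N$. The law under $\mathbb E_z$ has density $z^LF(1)/F(z)$ with respect to the law under $\mathbb E_1$. Hold $a,v$ fixed and set

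$$Y=\Big(\Pi+\sum_ja_j^2I_j\Big)\sum_jv_j^2(1-I_j)+\Big(\sum_ja_jv_jI_j\Big)^2.$$

The diagonal corrections in the two terms cancel, so $\mathbb E_zY=H_z(a,v)$. Consequently

$$[z^n]\{F(z)H_z(a,v)\}=F(1)\,\mathbb E_1[Y\mathbf 1_{L=n}].$$

Let $q_j=(\mathsf Q_\kappa)_{jj}$. Define $\bar Y\ge Y$ by replacing the last square in $Y$ with

$$2(a^\top\mathsf Q_\kappa v)^2+2\Big(\sum_j|a_jv_j|\,|I_j-q_j|\Big)^2.$$

By the Minkowski and Cauchy–Schwarz inequalities,

$$\mathbb E_\kappa\Big(\sum_j|a_jv_j||I_j-q_j|\Big)^2\le(a^\top\mathsf Q_\kappa a)(v^\top\mathsf R_\kappa v).$$

Hence $\mathbb E_\kappa\bar Y\le3H_\kappa(a,v)$.

When expanded, $\bar Y$ is a sum of nonnegative terms. Each is a multiple of some $\Pi(1-I_j)$ or depends on at most two of the $I_j$. Deleting two of the $I_j$ from $L$ leaves a sum whose characteristic function under $\mathbb E_1$ has modulus at most $e^{-(N-1/2)(1-\cos\vartheta)}$. All atoms of that sum are therefore at most $C/\sqrt N$. Using also $\mathbb E_1[\Pi f(\Pi)]=\mu\,\mathbb E_1f(\Pi+1)$, we obtain

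$$\mathbb E_1[Y\mathbf 1_{L=n}]\le\frac C{\sqrt N}\mathbb E_1\bar Y\le\frac{Ce^{2|\ell|}}{\sqrt N}\mathbb E_\kappa\bar Y\le\frac{Ce^{2|\ell|}}{\sqrt N}H_\kappa(a,v).$$

The middle inequality holds term by term. Between $z=1$ and $z=\kappa$, the Poisson mean and the probability of each Bernoulli outcome change by a factor of at most $e^{|\ell|}$.

Let $\bar Z=h^\top\mathsf Q_\kappa(\mathsf Q_\kappa-\mathsf R_\kappa)\zeta/\|h\|$. From (4),

$$\mu\kappa+a^\top\mathsf Q_\kappa a\le2(T+J),\qquad v^\top\mathsf R_\kappa v\le2(T+J),\qquad|a^\top\mathsf Q_\kappa v|\le T+J+\sqrt J|\bar Z|.$$

Since $J\le2T+Z^2$, it follows that $H_\kappa(a,v)/(T+J)\le C(T+Z^2+\bar Z^2)$.

Let $T_1$ be the value of $T$ at $\kappa=1$. Each diagonal entry of $\mathsf Q_\kappa\mathsf R_\kappa$ is within a factor $e^{|\ell|}$ of its value at $\kappa=1$. Thus $e^{-|\ell|}T_1\le T\le e^{|\ell|}T_1$.

Next consider $\Psi(\ell)=\log(F(e^\ell)/F(1))-n\ell$. It satisfies $\Psi(0)=\Psi'(0)=0$ and

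$$\Psi''(\ell)=\mu\kappa+\operatorname{tr}\mathsf Q_\kappa\mathsf R_\kappa\ge Ne^{-|\ell|}.$$

Hence $\Psi(\ell)\ge\frac N3\min(\ell^2,|\ell|)$.

Define a law $\mathbb P_0$ under which $\zeta$ is standard Gaussian and $\ell$ is independent of it, with density proportional to $e^{-N\min(\ell^2,|\ell|)/3}$. The normalizing integral has order $N^{-1/2}$. Substituting the preceding bounds into (6) gives

$$\frac{d\mathbb P}{d\mathbb P_0}\le Ce^{3|\ell|}\,\frac{T_1+Z^2+\bar Z^2}{N}.\tag{7}$$

**Step 3: Moments and transport.** Under $\mathbb P_0$ and given $\ell$, the variables $Z$ and $\bar Z$ are centered Gaussians with variance at most one. For $2\le k\le cN$, direct integration in $\ell$ and Bernstein's inequality for $T_1$ give, under $\mathbb P_0$,

$$\|e^{|\ell|}\|_{L^k}\le C,\qquad\|\ell\|_{L^k}+\|T_1/N-1\|_{L^k}\le C\sqrt{k/N}.$$

Since $W\preceq I/4$, concavity of the logarithm gives $\mathbb E_{\mathbb P_0}e^{-xT_1}\le(1+x/2)^{-2N}$ for $x\ge0$. Integrating against $x^{j-1}/\Gamma(j)$ yields $\mathbb E_{\mathbb P_0}T_1^{-j}\le(2/N)^j$ for integers $1\le j\le N$.

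In particular, the right side of (7) is bounded in $L^2(\mathbb P_0)$. So for every $U$,

$$\|U\|_{L^k(\mathbb P)}\le C\|U\|_{L^{2k}(\mathbb P_0)}.\tag{8}$$

By Jensen's inequality, the marginal density of $\zeta$ relative to $\phi$ is also bounded in $L^2(\phi)$. Lemma E.2 then provides, under $\mathbb P$, a vector $g\sim\mathcal N(0,I_p)$ with $\|\zeta'-g\|_{L^k}\le C\sqrt k$.

Put $\omega=\sqrt N/(d\eta)=(\|h\|/d)\sqrt{N/J}$. Since $d=\|\mathsf R_1\theta\|$, we have $e^{-|\ell|}\le\|h\|/d\le e^{|\ell|}$. Solving the quadratic for $\sqrt J$ gives $|J^{-1/2}-T^{-1/2}|\le|Z|/T$. After decreasing $c$, Hölder's inequality and the moment bounds above yield

$$\|\omega-1\|_{L^k(\mathbb P_0)}+\|\kappa-1\|_{L^k(\mathbb P_0)}\le C\sqrt{k/N}.$$

We have $\mathsf Q_\kappa=\mathsf Q_1(I+(\kappa-1)\mathsf R_\kappa)$ and $\Sigma^{1/2}W^{1/2}=Q$. Therefore (5) takes the form (3), with

$$\xi=(\zeta'-g)+\Big(\frac{\sqrt N(\kappa-1)}d\,h+(\omega-1)\zeta+\omega(\kappa-1)\mathsf R_\kappa\zeta\Big)'.$$

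Under $\mathbb P_0$, both $B\zeta'$ and $B(\mathsf R_\kappa\zeta)'$ have $L^k$ norm at most $\|B\|_F+C\sqrt k\|B\|$. By Hölder's inequality and (8),

$$\|B\xi\|_{L^k}\le C\sqrt k\|B\|+C\sqrt{k/N}\,\big(\|B\|_F+\sqrt k\|B\|\big).$$

Since $k\le N$, this proves (3). ∎

### B.2 Proof of part (a)

Write $\hat d_t=d_t(\hat\beta_{t-1})$ and $\tilde d_t=d_t(\tilde\beta_{t-1})$. Given the past $\mathcal F_{t-1}$, draw $(\hat\beta_t,g_t)$ from Proposition B.1 with $b=\hat\beta_{t-1}$, taking zero label noise for $t\ge1$. For $b\ne0$, the admissible joint laws form a nonempty weakly compact set with closed graph in $b$, so the choice can be made measurably.

Each $g_t$ is then standard Gaussian and independent of $\mathcal F_{t-1}$. We use these vectors in (2). By construction,

$$\hat\beta_t=Q_t\hat\beta_{t-1}+\hat d_tN_t^{-1/2}W_t^{1/2}(g_t+\xi_t).\tag{9}$$

The argument rests on the inequality

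$$I-Q_t^2\succeq2W_t.\tag{10}$$

Telescoping it along $m_t$ gives $\mathcal E^2\le\sigma^2/\tau_0+\|\beta\|^2/2$.

**Step 1: An energy inequality.** Three sequences satisfy $f_{-1}=0$ and

$$f_t=Q_tf_{t-1}+\psi_t,\qquad\psi_t=N_t^{-1/2}W_t^{1/2}(\alpha_tg_t+\alpha_t'\xi_t),$$

with the following predictable coefficients.

| $f_t$ | $\alpha_t$ | $\alpha_t'$ | $y_t$ |
|---|---|---|---|
| $\hat\beta_t-m_t$ | $\hat d_t$ | $\hat d_t$ | $d_t(m_{t-1})$ |
| $\tilde\beta_t-m_t$ | $\tilde d_t$ | $0$ | $d_t(m_{t-1})$ |
| $\hat\beta_t-\tilde\beta_t$ | $\hat d_t-\tilde d_t$ | $\hat d_t$ | $0$ |

Let $x_t=\|W_t^{1/2}f_{t-1}\|$ and $a_t=\max(\hat d_t,\tilde d_t)^2$. In each row, $|\alpha_t|\le x_t+y_t$ by the triangle inequality, and $|\alpha_t|+|\alpha'_t|\le2\sqrt{a_t}$.

Let $u_1,u_2,u_3$ be predictable unit vectors along the three values of $W_t^{1/2}Q_tf_{t-1}$. Put $\delta=C_1\sqrt{k/N}$ and

$$U_t=\frac1{\delta\sqrt{N_t}}\Big[\big(\|W_t^{1/2}g_t\|-\sqrt{N_t}\big)_++\|W_t^{1/2}\xi_t\|+\sum_{i=1}^3\big(|u_i^\top g_t|+|u_i^\top\xi_t|\big)\Big].$$

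Since $\operatorname{tr}W_t\le N_t$, Gaussian concentration and (3) give $\mathbb E[U_t^{2k}\mid\mathcal F_{t-1}]\le1$ for a suitable absolute $C_1$.

With $\pi_t=2\delta\sqrt{a_t}\,U_t$, we have $|\langle Q_tf_{t-1},\psi_t\rangle|\le x_t\pi_t$ and $\|\psi_t\|\le x_t+y_t+\pi_t$. By (10),

$$\|f_t\|^2-\|f_{t-1}\|^2\le-2x_t^2+2x_t\pi_t+(x_t+y_t+\pi_t)^2\le-\tfrac12x_t^2+6y_t^2+18\pi_t^2.$$

Summing, and using $x_{t+1}^2\le\|f_t\|^2/4$, we obtain

$$\tfrac12\|f_t\|^2+\tfrac12\sum_{h\le\min(t+1,K)}x_h^2\le6\sum_{h\le t}y_h^2+72\delta^2\sum_{h\le t}a_hU_h^2.\tag{11}$$

**Step 2: The total injected noise.** Let $\bar a_t=\sum_{h\le t}a_h$, which is predictable. For $t<K$, the first two rows of the table and (11) give

$$\bar a_{t+1}\le50\mathcal E^2+576\,\delta^2\sum_{h\le t}a_hU_h^2.\tag{12}$$

Set $A=100\mathcal E^2$ and $\Xi=\sum_{h\le K}a_hU_h^2\mathbf 1_{\bar a_h\le A}$. The predictable weights $a_h\mathbf 1_{\bar a_h\le A}$ sum to at most $A$. By Jensen's inequality,

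$$\mathbb E\,\Xi^k\le A^{k-1}\,\mathbb E\sum_ha_hU_h^{2k}\mathbf 1_{\bar a_h\le A}\le A^k.$$

Thus $\Xi\le eA$ with probability at least $1-e^{-k}$.

Choose $c$ so that $576e\delta^2\le1/2$. We have $\bar a_0\le\mathcal E^2$. On the event $\Xi\le eA$, induction using (12) gives $\bar a_t\le A$ for every $t\le K$. Applying (11) to the third row, we conclude that on this event

$$\sum_{t\le K}a_t\le100\mathcal E^2,\qquad\sup_{t\le K}\|\hat\beta_t-\tilde\beta_t\|^2+\sum_{t\le K}(\hat d_t-\tilde d_t)^2\le C\mathcal E^2\frac kN.\tag{13}$$

This proves (a). ∎

### B.3 Proof of part (b)

Fix $t$ and let $M_h=\mathbb E[\mathcal R(\tilde\beta_t)\mid\mathcal F_h]$, so that $M_{-1}=\mathcal R_t^*$. By (2), $M_h$ is a nonnegative quadratic polynomial in $\tilde\beta_h$. Its quadratic part $A_h\succeq0$ satisfies

$$A_t=\Sigma,\qquad A_{h-1}=\Phi_h(A_h),\qquad\Phi_h(A)=Q_hAQ_h+\frac{\operatorname{tr}(AW_h)}{N_h}W_h.$$

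The map $\Phi_h$ is linear and order preserving, and $\Phi_h(I)\preceq Q_h^2+W_h=Q_h$. Hence $A_h\preceq\|\Sigma\|I$.

As a polynomial in $g_h$, the martingale $M_h$ has the form required in Lemma E.3, with

$$\|B_h\|^2=\tilde d_h^2\,\|W_h^{1/2}A_hW_h^{1/2}\|/N_h.\tag{14}$$

On the event (13), these numbers sum to at most $C\|\Sigma\|\mathcal E^2/N$. Lemma E.3 gives the risk bound in (b) with $\tilde\beta_t$ in place of $\hat\beta_t$. Part (a) transfers it to $\hat\beta_t$, because $\sqrt{\mathcal R}$ is $\|\Sigma\|^{1/2}$-Lipschitz.

For the effective noise, $\gamma_0=D_0$. For $t\ge1$, repeat the argument at round $t-1$ with $b^\top W_tb$ in place of $\mathcal R(b)$. ∎

### B.4 Proof of part (c)

Work in an eigenbasis of $\Sigma$, and put $\bar\tau=\tau_0\Lambda=\max_h\tau_hn_h/N_h$. Note that $\Lambda\ge1$, $\Sigma W_h=\tau_hQ_h^2$ and $\operatorname{tr}Q_h^2\le n_h$.

**Step 1: The scale.** Fix an eigenvalue $s$ of $\Sigma$. Let $q_h$ and $q_{t:h}$ be the corresponding entries of $Q_h$ and $Q_{t:h}$. Telescoping gives

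$$\sum_{h\le K}(1-q_h)q_{h-1:0}=1-q_{K:0}.\tag{15}$$

Since $q_{h:0}\le q_0$ and $\tau_0q_0=s(1-q_0)$,

$$\tau_0\sum_{h\le K}q_h(1-q_h)q_{h-1:0}^2\le\tau_0q_0(1-q_{K:0})\le s(1-q_{K:0})^2.$$

Summing over coordinates, with weights $\beta_j^2$, gives

$$\bar\tau\mathcal E^2\le\Lambda(\sigma^2+\mathcal B_K^*).\tag{16}$$

**Step 2: The risk of the chain.** We have

$$\Phi_h(\Sigma+\bar\tau I)\preceq\Sigma+\bar\tau W_h+\bar\tau Q_h\preceq\Sigma+\bar\tau I.$$

Thus $A_h\preceq\Sigma+\bar\tau I$, and (14) is at most $2\bar\tau\tilde d_h^2/N$. By Lemma E.3 and (13), with probability at least $1-Ce^{-k}$,

$$\Big|\sqrt{\mathcal R(\tilde\beta_K)}-\sqrt{\mathcal R_K^*}\Big|\le C\sqrt{\bar\tau\mathcal E^2k/N}.$$

**Step 3: The coupling in prediction norm.** By sign symmetry, $\bar Q_h=\mathbb EP_h$ is diagonal, with entries $\bar q_h\in[0,1]$. Applying (3) with $\sigma=0$ and $b$ a coordinate vector gives

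$$|\bar q_h-q_h|\le CN^{-1/2}q_h(1-q_h).$$

Telescoping as in (15) yields $|\bar q_{K:h}-q_{K:h}|\le CN^{-1/2}(1-q_{K:h})$.

Let $\xi_h^\circ=\xi_h-\mathbb E[\xi_h\mid\mathcal F_{h-1}]$. Since $\mathbb E[\hat\beta_h\mid\mathcal F_{h-1}]=\bar Q_h\hat\beta_{h-1}$, equation (9) remains true with $\bar Q_h$ and $\xi_h^\circ$ in place of $Q_h$ and $\xi_h$. Unrolling it and (2) gives

$$\Sigma^{1/2}(\hat\beta_K-\tilde\beta_K)=\Sigma^{1/2}(\bar Q_{K:0}-Q_{K:0})\beta+\sum_{h\le K}B_hg_h+\sum_{h\le K}\Delta_h,$$

where now

$$B_h=\sqrt{\tfrac{\tau_h}{N_h}}\big(\hat d_h\bar Q_{K:h+1}-\tilde d_hQ_{K:h+1}\big)Q_h,\qquad\Delta_h=\sqrt{\tfrac{\tau_h}{N_h}}\,\hat d_h\bar Q_{K:h+1}Q_h\xi_h^\circ.$$

The first term has norm at most $C\sqrt{\mathcal B_K^*/N}$.

For the second term, $k\le n_h$ gives

$$\|B_h\|_F^2+k\|B_h\|^2\le C\bar\tau\big((\hat d_h-\tilde d_h)^2+\tilde d_h^2/N\big).$$

On the event (13), the right sides sum to at most $C\bar\tau\mathcal E^2k/N$, so the last statement of Lemma E.3 applies.

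For the third term, (3) shows that Lemma E.4 applies with $b_h=C\hat d_h\sqrt{\bar\tau/N}$.

Both sums therefore have norm at most $C\sqrt{\bar\tau\mathcal E^2k/N}$, with probability at least $1-Ce^{-k}$. Combining this with Step 2 and (16) proves (c). ∎

## C Proof of Theorem 4.3

In this appendix constants may depend on $M$, and we may assume that $p$ is large. The fixed-point equation gives $M^{-2}\le\tau_t\le M^2+M$. Hence $cI\preceq Q_t\preceq(1-c)I$, $N_t\asymp p$ and $\mathcal E\le C$. Differentiating that equation gives $d\tau_t/d\lambda_t=n_t/N_t\le C$.

Fix $t$, put $d=t+2$, and let $\lambda=(\lambda_0,\dots,\lambda_{t+1})\in[0,M]^d$. Let $\varphi(b)=b^\top Ab+a^\top b$ be any one of

$$\mathcal R(b)-\mathcal R(0),\qquad\frac{p\tau_{t+1}}{N_{t+1}}b^\top W_{t+1}b,\qquad\|b\|^2.$$

In each case $\|a\|$, $\|A\|$ and $\|\partial_{\lambda_{t+1}}A\|$ are at most $C$. Put $Z_{t,\lambda}=\varphi(\hat\beta_t)-\mathbb E\varphi(\hat\beta_t)$.

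**Step 1: Moment bounds.** We have $\|P_jb\|^2\le b^\top P_jb$. By (3),

$$\|b^\top P_jb\|_{L^k}\le\big(1-c+C\sqrt{k/p}\big)\|b\|^2.$$

After decreasing the constant in the range $k\le cp$, there is therefore $\varrho<1$ such that

$$\|P_jb\|_{L^k}\le\varrho\|b\|\qquad\text{for every fixed }b.\tag{17}$$

A standard Gaussian $n\times p$ matrix $G$ with $p\ge n\ge2$ satisfies, for $u\ge1$,

$$\mathbb P\Big(\|G^+\|\ge\frac{eu\sqrt p}{p-n+1}\Big)\le u^{-(p-n+1)}$$

(Halko, Martinsson and Tropp, 2011, Proposition A.3). Define

$$\Gamma=2+\|E_0\|/\sqrt{n_0}+\max_{j\le t}\big(\|X_j\|/\sqrt{n_j}+\|(X_jX_j^\top/n_j)^{-1}\|\big).$$

The tail bound and Gaussian concentration of norms give $\|\Gamma\|_{L^k}\le Cd^{1/k}\le C$ for $2d\le k\le cp$. In particular $\|\hat\beta_0\|_{L^k}\le C$.

**Step 2: The bias.** Integrate the tail bounds of Theorem 4.2(b) over $k\le cp$. The remaining event has probability at most $Ce^{-cp}$, and $\varphi(\hat\beta_t)$ is bounded in $L^2$ because $\|\hat\beta_t\|\le\|\hat\beta_0\|$. Thus, for all $t$ and all penalties in $[0,M]$,

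$$|\mathbb E\mathcal R(\hat\beta_t)-\mathcal R_t^*|+|\mathbb E\gamma_t^2-D_t^2|\le C/\sqrt p.\tag{18}$$

**Step 3: Fluctuations and increments.** We use the Gaussian inequality

$$\|f-\mathbb Ef\|_{L^k}\le C\sqrt k\,\|\nabla f\|_{L^k},\qquad k\ge2,$$

which holds for Sobolev functions of a standard Gaussian vector (Pisier, 1986). Our functions are smooth wherever every $X_j$ has full row rank. The exceptional set is algebraic of codimension at least two, so the gradient bounds below place them in the Sobolev class.

With $\bar X_j=X_j/\sqrt{n_j}$, we have $P_j=\bar X_j^\top(\bar X_j\bar X_j^\top+\lambda_jI)^{-1}\bar X_j$. Each of $P_j$, $\partial_{\lambda_j}P_j$, $\hat\beta_0$ and $\partial_{\lambda_0}\hat\beta_0$ has norm at most $C\Gamma^C$. Their derivatives in any unit direction of the underlying standard Gaussian variables have norm at most $C\Gamma^C/\sqrt p$.

Let $\nabla_j$ be the gradient in the Gaussian variables of round $j$. Undifferentiated factors $P_i$ are contractions, so the product rule gives

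$$\|\nabla_j\partial_{\lambda_h}\varphi(\hat\beta_t)\|\le\frac{C\Gamma^C}{\sqrt p},\qquad\|\nabla_j\varphi(\hat\beta_t)\|\le\frac{C\Gamma^C}{\sqrt p}\Big(\|\hat\beta_t\|+\|P_{j+1}\cdots P_ta\|\,\|\hat\beta_{j-1}\|\Big).$$

For $j=0$, replace $\|\hat\beta_{-1}\|$ by $1$. By independence and (17), the bracket has $L^k$ norm at most $C\varrho^t$. By Hölder's inequality, for $2d\le k\le cp$,

$$\|Z_{t,\lambda}\|_{L^k}\le Cd\,\varrho^t\sqrt{k/p},\qquad\|Z_{t,\lambda}-Z_{t,\lambda'}\|_{L^k}\le Cd^2\sqrt{k/p}\;\|\lambda-\lambda'\|_\infty.$$

**Step 4: Chaining.** The grid of mesh $M2^{-i}$ in $[0,M]^d$ has at most $2^{(i+1)d}$ points. For $k\ge2d$, taking a maximum over it multiplies an $L^k$ bound by at most $2^{(i+1)/2}$. Start at a level $i_0$ with $2^{i_0}\asymp\varrho^{-t}$, and link each finer grid point to a nearest point of the preceding grid. By continuity in $\lambda$,

$$\Big\|\sup_\lambda|Z_{t,\lambda}|\Big\|_{L^k}\le Cd^2\sqrt{\frac kp}\Big(2^{i_0/2}\varrho^t+\sum_{i>i_0}2^{-i/2}\Big)\le Cd^2\varrho^{t/2}\sqrt{\frac kp}.$$

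For $2\le k<2d$, use the bound at exponent $2d$. For all $2\le k\le cp$ and $t\le t_*:=\lfloor cp/2\rfloor-2$, we obtain the bound $Cd^3\varrho^{t/2}\sqrt{k/p}$. Its sum over $t\le t_*$ is at most $C\sqrt{k/p}$.

For $t>t_*$ we have $\|\hat\beta_t\|\le\|\hat\beta_{t_*}\|$. The bound just proved for $\varphi(b)=\|b\|^2$, together with (17), gives

$$\Big\|\sup_\lambda\|\hat\beta_{t_*}\|^2\Big\|_{L^k}\le Cp^3\varrho^{t_*/2}\le C/p.$$

Since $|\varphi(b)|\le C(\|b\|+\|b\|^2)$, the supremum over all later rounds contributes at most $C/\sqrt p$.

We conclude that $\|\sup_{t,\lambda}|Z_{t,\lambda}|\|_{L^k}\le C\sqrt{k/p}$ for $2\le k\le cp$. Add (18) and apply Markov's inequality with $k=p\epsilon^2/C'$, for a large constant $C'$. If this $k$ is below $2$, the theorem holds after enlarging $C$. ∎

## D Proof of Proposition 4.4

**Part 1.** Here $Q_0=I/2$, $N_0=p/4$ and $\tilde\beta_0=\beta/2+g_0/(2\sqrt p)$, so $\mathcal R_0^*=1/2$.

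The matrix $P_0$ is a uniformly random projection of rank $p/2$. Hence $\mathcal R(\hat\beta_0)\sim\mathrm{Beta}(p/4,p/4)$, whose density at $1/2+u$ is at least $c\sqrt p\,(1-4u^2)^{p/4}$. Integrating over $u\in[\epsilon,\epsilon+p^{-1/2}/10]$ gives the first claim.

Since $P_0$ is a projection, $\|\hat\beta_0-\beta/2\|=1/2$ exactly. Every coupling therefore has

$$\|\hat\beta_0-\tilde\beta_0\|\ge\tfrac12\big|\,\|g_0\|/\sqrt p-1\big|.$$

The density of $\|g_0\|$ is bounded uniformly in $p$, which gives the second claim.

**Part 2.** Let $V$ be an $m$-dimensional subspace with orthogonal projection $\Pi_V$. Consider a round with covariance $I+L\Pi_V$, and let $L\to\infty$. Then $Q_t\to\Pi_V+\frac12\Pi_{V^\perp}$ and $N_t\to m/2$. Also $P_t$ tends to $\Pi_V$ plus a uniformly random rank-$m$ projection inside $V^\perp$.

In this limit, both the algorithm and the chain keep the component in $V$ and halve the expected squared norm of the component in $V^\perp$. A finite block of rounds with $N_t\ge m/3$ can therefore implement $\Pi_V$ for both processes, to any prescribed accuracy in $L^2$. The same holds for any finite sequence of rank-$m$ projections.

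Fix an $m$-dimensional subspace $H\perp\beta$ and a finite symmetric $\frac12$-net of its unit sphere. After round $0$, take each $u$ in the net in turn and project successively onto

$$(H\cap u^\perp)\oplus\operatorname{span}(u\cos\vartheta+\beta\sin\vartheta),$$

moving $\vartheta$ from $0$ to $\pi/2$ and back in equal steps. As the step size tends to zero, this carries the $u$-component to the direction $\beta$ and back without loss.

At the time $t_u$ when $\vartheta=\pi/2$, we thus have, to any prescribed accuracy in probability,

$$\mathcal R(\hat\beta_{t_u})\approx1+\|\Pi_H\hat\beta_0\|^2-2u^\top\hat\beta_0,\qquad\mathcal R_{t_u}^*\approx1+\mathbb E\|\Pi_H\tilde\beta_0\|^2.$$

Some $u$ in the net has $u^\top\hat\beta_0\ge\frac12\|\Pi_H\hat\beta_0\|$. At one of the times $t_u$ and $t_{-u}$, the prediction then misses by at least $\|\Pi_H\hat\beta_0\|$, up to the prescribed accuracy.

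By rotational symmetry, $\|\Pi_H\hat\beta_0\|^2\to\frac23\cdot\frac13\cdot\frac13=\frac2{27}$ in probability as $m\to\infty$. Since $\sqrt{2/27}>1/4$, the claim follows. ∎

## E Technical Lemmas

These lemmas use standard arguments, which we include for completeness.

**Lemma E.1 (Expected determinant).** Let $X$ have a fixed first row $x\ne0$ and $n-1$ further i.i.d. $\mathcal N(0,\Omega)$ rows. Then

$$\mathbb E\det(XX^\top+\mu I)=(n-1)!\,[z^{n-1}]\Big\{e^{\mu z}\det(I+z\Omega)\big(\mu+x^\top(I+z\Omega)^{-1}x\big)\Big\}.$$

*Proof.* Expand the determinant as $\sum_A\mu^{n-|A|}\det(X_AX_A^\top)$ over sets $A$ of rows. If $A$ consists of $j$ random rows, the Cauchy–Binet formula gives the expected minor $j!\,[z^j]\det(I+z\Omega)$.

If $A$ consists of $x$ and $j$ random rows, the expected minor is $j!\,\|x\|^2[z^j]\det(I+z\Pi\Omega\Pi)$, where $\Pi$ projects onto $x^\perp$. By Cramer's rule,

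$$\|x\|^2\det(I+z\Pi\Omega\Pi)=\det(I+z\Omega)\,x^\top(I+z\Omega)^{-1}x.$$

Summing over the $\binom{n-1}j$ choices of random rows, and then over $j$, gives the formula. ∎

The next lemma is a variant of Talagrand's (1996) transport inequality, proved by McCann's (1997) midpoint argument.

**Lemma E.2 (Transport).** If $\zeta$ has density $f\phi$ with $\int f^2\phi\le A$, then it can be coupled with a standard Gaussian $g$ so that $\mathbb Ee^{\|\zeta-g\|^2/16}\le A^{1/4}$.

*Proof.* Take $\zeta=\mathcal T(g)$, where $\mathcal T$ is the Brenier map. We use two facts from McCann (1997). Its almost-everywhere derivative is positive semidefinite and satisfies $\phi=(f\phi)(\mathcal T)\det D\mathcal T$. The injective midpoint map $\mathcal M=(\mathrm{id}+\mathcal T)/2$ satisfies $\int\phi(\mathcal M)\det D\mathcal M\le1$.

By the arithmetic–geometric mean inequality, $\det D\mathcal M\ge\sqrt{\det D\mathcal T}$. Also

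$$\phi(\mathcal M(x))=\sqrt{\phi(x)\phi(\mathcal T(x))}\;e^{\|x-\mathcal T(x)\|^2/8}.$$

Hence $\mathbb E[e^{\|\zeta-g\|^2/8}f(\zeta)^{-1/2}]\le1$. Apply the Cauchy–Schwarz inequality and $\mathbb Ef(\zeta)\le A$. ∎

**Lemma E.3 (Quadratic martingales).** Let $g_h$ be adapted, standard Gaussian and independent of $\mathcal F_{h-1}$. Let $M_h=\|v_h+B_hg_h\|^2+c_h$ be a martingale with deterministic initial value $M_{-1}$, where $v_h$, $B_h$ and $c_h\ge0$ are predictable. Then

$$\mathbb P\Big(\big|\sqrt{M_t}-\sqrt{M_{-1}}\big|>8L\sqrt k,\ \sum_{h\le t}\|B_h\|^2\le L^2\Big)\le2e^{-k}.$$

In particular, for any predictable $B_h$, outside an event of probability $2e^{-k}$, the bounds $\sum\|B_h\|^2\le L^2$ and $\sum\|B_h\|_F^2\le L_F^2$ imply $\|\sum B_hg_h\|\le L_F+8L\sqrt k$.

*Proof.* By freezing the martingale just before the budget is exceeded, we may assume $\sum\|B_h\|^2\le L^2$ surely. For a scalar standard Gaussian $g$ and $|\vartheta|b^2\le1/4$,

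$$\log\mathbb Ee^{\vartheta((v+bg)^2-v^2-b^2)}\le2\vartheta^2b^4+4\vartheta^2b^2v^2.$$

Diagonalizing $B_h$ gives, for $|\vartheta|\le1/(4L^2)$,

$$\log\mathbb E\big[e^{\vartheta(M_h-M_{h-1})}\mid\mathcal F_{h-1}\big]\le4\vartheta^2\|B_h\|^2M_{h-1}.$$

Let $m=\sqrt{M_{-1}}$, and stop when $|\sqrt{M_h}-m|$ first exceeds $r$. Before that time $M_h\le(m+r)^2$, and at that time $|M_h-m^2|\ge r(m+r)/2$. The exponential supermartingales with $\vartheta=\pm r/(16L^2(m+r))$ bound the probability of stopping by $2e^{-r^2/(64L^2)}$. Take $r=8L\sqrt k$.

For the last statement, freeze before either budget is exceeded and use $M_h=\|\sum_{j\le h}B_jg_j\|^2+L_F^2-\sum_{j\le h}\|B_j\|_F^2$. ∎

**Lemma E.4 (Vector martingales).** Let $\Delta_h$ be Euclidean martingale differences, and let $b_h$ be predictable. Suppose $\mathbb E[\|\Delta_h\|^{2i}\mid\mathcal F_{h-1}]\le(ib_h^2)^i$ for integers $1\le i\le k$. Then

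$$\mathbb P\Big(\Big\|\sum_{h\le t}\Delta_h\Big\|>2e^2L\sqrt k,\ \sum_{h\le t}b_h^2\le L^2\Big)\le e^{-2k}.$$

*Proof.* As before, assume that the budget holds surely. For a predictable vector $v$, conditional symmetrization gives

$$\mathbb E\big[\|v+\Delta_h\|^{2k}\mid\mathcal F_{h-1}\big]\le\sum_{i=0}^k\binom{2k}{2i}\|v\|^{2k-2i}(4ib_h^2)^i\le\big(\|v\|^2+4e^2kb_h^2\big)^k.$$

The second inequality uses $\binom{2k}{2i}\le\binom ki(e^2k/i)^i$ for $i\ge1$. Appending one predictable coordinate to $v$ shows that

$$\Big(\Big\|\sum_{j\le h}\Delta_j\Big\|^2+4e^2k\Big(L^2-\sum_{j\le h}b_j^2\Big)\Big)^k$$

is a supermartingale. Markov's inequality completes the proof. ∎
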